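\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\begin{document}
\title{On the Spread and Minimum Distance of Turbo Code Interleavers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum distance of a turbo code whose interleaver has spread $s$ close to the sphere bound $\sqrt{2N}$. The code is the tail-biting parallel concatenation of two copies of a fixed recursive encoder. For every blocklength $N\ge3$ we construct an interleaver with spread more than $\sqrt{2N}-7/2$ and minimum distance of order $\log N$, the largest order possible for any interleaver. In the other direction, every interleaver of spread $s$ gives minimum distance $O(\log(2N-s^2+2))$. This bound is tight: for every $R\ge4$, infinitely many blocklengths admit an interleaver with $2N-s^2\le R$ and minimum distance of order $\log R$. Finally, if $s\le(1-1/\ln N)\sqrt{2N}$, an interleaver drawn uniformly from those with spread at least $s$ gives a minimum distance that is bounded in probability.
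\end{abstract}

\section{Introduction}

The error floor of a turbo code \cite{berrou} depends heavily on its interleaver. Two figures of merit guide the choice of interleaver. One is the minimum distance of the resulting code. The other is the spread, which goes back to \cite{dd} and is much easier to compute.

We use the circular spread of Crozier \cite{crozier}. An interleaver of blocklength $N\ge3$ is a permutation $\pi$ of $\Z_N$, and its spread is
\begin{equation}
s(\pi)=\min_{i\ne j}\big(|i-j|_N+|\pi(i)-\pi(j)|_N\big),
\end{equation}
where $|a|_N$ is the distance from $a$ to the nearest multiple of $N$. A packing argument gives the sphere bound $s(\pi)\le\sqrt{2N}$ \cite{bg}. We call
\begin{equation}
E(\pi)=2N-s(\pi)^2\ \ge\ 0
\end{equation}
the \emph{excess} of $\pi$. Mazumdar, Banerjee and Chaturvedi \cite{mbc} asked how often each value of the spread occurs, and showed that a random interleaver has spread two with probability tending to $1-e^{-2}$. For the spread without wrap-around, the limiting distribution was found in \cite{bhw} and the largest value in \cite{bht}.

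The minimum distance is $O(\log N)$ for every interleaver \cite{breiling}\cite{bms}, and it does not grow for a uniformly random one \cite{ku}. The order $\log N$ is reached in \cite{tlz} and \cite{bz}, by interleavers that are not designed to approach the sphere bound. The sphere bound is reached, at suitable blocklengths, by linear \cite{dd}, dithered diagonal \cite{crozier} and quadratic \cite{takeshita} interleavers. Constant upper bounds on the distance are known for linear interleavers \cite{dd} and for quadratic ones with a quadratic inverse \cite{rosnes}. Takeshita \cite[Sec.~II-D]{takeshita} asked whether one should maximize the spread at all, and suggested that structured interleavers may have to give up spread to gain irregularity. To our knowledge, neither a family that is asymptotically optimal in both respects nor a general trade-off between them has been given.

This paper asks how much distance is compatible with a given spread. For tail-biting codes with a fixed recursive constituent encoder, we obtain four results.
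\begin{itemize}
\item For every $N\ge3$, distance of order $\log N$ is possible with spread more than $\sqrt{2N}-7/2$. For infinitely many $N$ it is possible with spread exactly $\lfloor\sqrt{2N}\rfloor$.
\item Every interleaver gives distance $O(\log(E+2))$. Thus the blocklength in the bound of \cite{breiling} can be replaced by the excess. Moreover, for any $\omega(N)\to\infty$ and almost all $N$, spread more than $\sqrt{2N}-1/2$ forces distance at most $\omega(N)$.
\item The logarithm of the excess is the right order at every scale, for suitable blocklengths.
\item A typical interleaver of spread at least $s$ has bounded distance, for all $s\le(1-1/\ln N)\sqrt{2N}$.
\end{itemize}

Section II relates the distance to cycles and symmetries of the interleaver. Section III gives the construction. The upper bound is proved in section IV and shown to be tight in section V. Random interleavers are treated in section VI, and section VII lists what remains open.

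\section{Cycles and Minimum Distance}

Fix coprime polynomials $f,h\in\mathbb{F}_2[D]$ with $f(0)=1$ and $\deg f\ge1$. The constituent encoder is $h/f$, and $\nu$ is the larger of the two degrees. Words of length $N$ are identified with polynomials modulo $D^N-1$. For $z=\sum z_xD^x$ put $z^\pi=\sum z_xD^{\pi(x)}$. The turbo code is
\begin{equation}
\{(z,c_1,c_2):\ fc_1=hz,\quad fc_2=hz^\pi\}.
\end{equation}
When $f$ is prime to $D^N-1$ this is the usual tail-biting code of rate $1/3$. Its dimension is always at least $N$, so its minimum distance $d(\pi)$ is at most $3N$. Constants below depend only on $f$ and $h$ unless stated otherwise.

The graph $G(\pi)$ consists of two cycles of length $N$, called \emph{rims}, and $N$ \emph{spokes}. The vertices of the first rim are the \emph{positions} $x\in\Z_N$, and those of the second are the \emph{values} $y\in\Z_N$. A spoke joins position $x$ to value $\pi(x)$. Let $g(\pi)$ be the girth of $G(\pi)$.

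Suppose that $n\ge3$ divides $N$ and that $\pi$ reduces modulo $n$ to an interleaver $\sigma$. Then reduction is a covering map from $G(\pi)$ to $G(\sigma)$. It sends a cycle to a closed walk without backtracking, whose edges must contain a cycle. Hence
\begin{equation}\label{cover}
g(\pi)\ge g(\sigma).
\end{equation}

The two lemmas of this section follow known lines, and we prove them for completeness. The first is the principle behind \cite{tlz}.

\medskip
{\bf Lemma 1:} $d(\pi)\ge g(\pi)/(2\nu+1)$.

{\bf Proof:} Take a nonzero codeword of weight $w$. On the first rim, mark the $\nu$ edges following each position in the support of $z$ or $c_1$. Do the same on the second rim with $z^\pi$ and $c_2$. Also mark the spokes at the support of $z$. At most $(2\nu+1)w$ edges are marked, so it suffices to find a marked cycle.

If a whole rim is marked we are done. Otherwise the marked rim edges form vertex-disjoint arcs. On each arc of the first rim, the restrictions $z'$ and $c'$ of $z$ and $c_1$ are not both zero, and they satisfy $fc'=hz'$ as ordinary polynomials. So $z'$ is a nonzero multiple of $f$ and has at least two terms. The second rim is similar. Thus every arc meets at least two marked spokes, and every marked spoke joins two arcs. This gives a marked cycle. \hfill$\square$

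\medskip
The \emph{points} of $\pi$ are the pairs $(x,\pi(x))\in\Z_N^2$. The translations of $\Z_N^2$ that preserve the set of points form a group. Let $\zeta(\pi)$ be the number of its orbits on the points. This is the degree of non-linearity of \cite{takeshita}.

Choose $\tau\ge1$ such that $f$ divides $1+D^\tau$. Let $w_0$ be the weight of $h(1+D^\tau)/f$, and put $C_0=\max(3\tau,w_0+1)$. Let $X$ send the point with position $x$ to the point with position $x+\tau$. Let $Y$ send the point with value $y$ to the point with value $y+\tau$. The free group on $X$ and $Y$ then acts on the points, and this action commutes with the translations above.

Part (a) of the next lemma uses codewords of the kind found in \cite{breiling}. Part (b) is the commutator argument familiar from quasi-cyclic codes \cite{fossorier}.

\medskip
{\bf Lemma 2:}
\begin{itemize}
\item[(a)] If a nonempty reduced word of length $\ell$ fixes a point, then $d(\pi)\le C_0\ell$.
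\item[(b)] Suppose two words of length at most $\ell$ do not commute in the free group, and both send a point $\p$ into its own orbit. Then $d(\pi)\le4C_0\ell$.
\item[(c)] $d(\pi)=O(\log(\zeta(\pi)+1))$.
\end{itemize}

{\bf Proof:} (a) If $N\le\tau\ell$, use $d(\pi)\le3N$. Otherwise join each point $\p$ to $X\p$ by a red edge and to $Y\p$ by a blue edge. The word traces a closed walk without backtracking, so this multigraph has a cycle of length at most $\ell$. A cycle of one color has length at least $N/\tau>\ell$, so our cycle uses both colors.

Let $z\ne0$ be supported on the positions of the points where the color changes. Let $e(D)$ be the sum of $D^x$ over the red edges $\{\p,X\p\}$ of the cycle, where $x$ is the position of $\p$. Then $z=(1+D^\tau)e$, so $c_1=e\,h(1+D^\tau)/f$ satisfies $fc_1=hz$. The blue edges give $c_2$ in the same way. The codeword has weight at most $(w_0+1)\ell$.

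(b) Write $W_i\p=\p+\mathbf t_i$ for $i=1,2$, where the translations $\mathbf t_i$ preserve the points. Then $W_1W_2\p=\p+\mathbf t_1+\mathbf t_2=W_2W_1\p$. Apply (a) to $W_1^{-1}W_2^{-1}W_1W_2$.

(c) Take the least $\ell\ge1$ with $3^\ell\ge(4\ell+1)\zeta(\pi)$, and fix a point $\p$. There are more than $3^\ell$ reduced words of length at most $\ell$. More than $4\ell+1$ of them send $\p$ into one and the same orbit. Multiplying on the left by the inverse of one of these gives more than $4\ell+1$ elements of length at most $2\ell$ that send $\p$ into its own orbit.

Pairwise commuting elements of a free group lie in a cyclic subgroup, and a cyclic subgroup has at most $4\ell+1$ elements of length at most $2\ell$. So two of our elements do not commute, and (b) gives $d(\pi)\le8C_0\ell$. \hfill$\square$

\section{Interleavers With High Spread and High Distance}

{\bf Theorem 1:} For every $N\ge3$ one can construct, in deterministic time polynomial in $N$, an interleaver $\pi$ with
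\begin{equation}\label{main}
s(\pi)>\sqrt{2N}-\tfrac72,\qquad g(\pi)>\tfrac12\log_2N-4 .
\end{equation}
If $N=m(2m+1)$ or $N=m(2m+2)$ with $m\ge3$, one can also have $s(\pi)=\lfloor\sqrt{2N}\rfloor$. The interleaver does not depend on the encoder, and $d(\pi)=\Theta(\log N)$ for every fixed $f$ and $h$.

\medskip
We first find an interleaver of length about $\sqrt{N/2}$ with large girth. We then show that \emph{any} interleaver of that length can be expanded to one of almost maximum spread. The first step is the exchange argument of Erd\H{o}s and Sachs \cite{es}; compare \cite{tlz}.

\medskip
{\bf Lemma 3:} For $n\ge3$ one can construct in polynomial time an interleaver $\sigma$ of length $n$ with $g(\sigma)>\log_2n-1$.

{\bf Proof:} Start with any $\sigma$, and suppose its girth $\gamma$ satisfies $2^{\gamma+1}\le n$. A shortest cycle contains a spoke $xy$. At most $2^{\gamma+1}-2<n$ vertices are within distance $\gamma-1$ of $\{x,y\}$, so some spoke $x'y'$ avoids them all. Replace these two spokes by $xy'$ and $x'y$.

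Consider a cycle through a new spoke. If it contains an old path from $\{x,y\}$ to $\{x',y'\}$, its length is at least $\gamma+1$. Otherwise it consists of both new spokes and of old paths from $x$ to $y$ and from $x'$ to $y'$, so its length is at least $2\gamma$. The exchange therefore destroys a cycle of length $\gamma$ and creates none of length at most $\gamma$. There are $O(n2^\gamma)=O(n^2)$ cycles of length $\gamma$, so repeating the step ends in polynomial time. \hfill$\square$

\medskip
The second step places the points on diagonals, as in the dithered diagonal interleavers of \cite{crozier}. The new ingredient is to sort the diagonals by their residues, which lets a very small amount of spare room accommodate an arbitrary permutation.

\medskip
{\bf Lemma 4:}
\begin{itemize}
\item[(a)] Let $\sigma$ be a permutation of $\Z_m$, and let $N=mM$ with $M\ge2m+1$. There is an interleaver of length $N$ and spread at least $2m$ that reduces to $\sigma$ modulo $m$.
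\item[(b)] Let $\sigma$ be an interleaver of length $m+1\ge3$, and let $N\ge m(2m+3)$. There is an interleaver of length $N$, spread at least $2m$ and girth at least $g(\sigma)-2$.
\end{itemize}

{\bf Proof:} (a) Let $w_i\in\{0,\dots,m-1\}$ be the residue of $\sigma(i)-i$. List $\Z_m$ as $i_0,\dots,i_{m-1}$ so that $w_{i_0}\le\dots\le w_{i_{m-1}}$. Define offsets $o_i$ and the map $\pi$ by
\begin{equation}
o_{i_j}=2mj+w_{i_j},\qquad \pi(x)=x+o_{x\bmod m}\pmod N .
\end{equation}
This sends the residue class $i$ onto the class $\sigma(i)$, so it is a permutation.

Successive offsets differ by at least $2m$, and all lie in $[0,2m^2-m-1]$. As $N\ge2m^2+m$, any two offsets are at circular distance at least $2m$. If $x\not\equiv x'\pmod m$, the triangle inequality gives
\begin{equation}\label{lane}
|x-x'|_N+|\pi(x)-\pi(x')|_N\ \ge\ |(\pi(x)-x)-(\pi(x')-x')|_N\ \ge\ 2m .
\end{equation}
If $x\equiv x'\pmod m$ and $x\ne x'$, the left side equals $2|x-x'|_N\ge2m$.

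(b) Adding a constant to $\sigma$ does not change its girth, so assume $\sigma(m)=m$. Write $N=mM+\rho$ with $M\ge2m+3$ and $0\le\rho<m$. Apply (a) to the restriction of $\sigma$ to $\{0,\dots,m-1\}$, obtaining $\pi_0$ of length $mM$.

Since $M\ge2m+3$, the offset $-2m$ is at circular distance at least $2m$ from all the offsets of $\pi_0$. So, as in (\ref{lane}), the $M$ extra points
\begin{equation}
\big(jm-1,\ (j-2)m-1\big)\in\Z_{mM}^2,\qquad 1\le j\le M,
\end{equation}
are at distance at least $2m$ from the points of $\pi_0$ and from each other.

For $j=1,\dots,\rho$, insert a new position just after $jm-1$ and a new value just after $(j-2)m-1$, and join them by a spoke. This gives an interleaver $\pi$ of length $N$. Merging each new position and value with its predecessor does not increase circular distances, and it turns the new points into extra points. Hence $s(\pi)\ge2m$.

Let $\pi^+$ be the result of making all $M$ insertions. Then $G(\pi^+)$ covers $G(\sigma)$, with the inserted vertices lying over position $m$ and value $m$. Give weight 0 to the edge $\{m-1,m\}$ on each rim of $G(\sigma)$ and to the lifts of these two edges. Give weight 1 to all other edges.

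A cycle of length $\ell$ in $G(\pi)$ becomes, after subdividing some rim edges, a cycle of weight at most $\ell$ in $G(\pi^+)$. Its projection contains a cycle of $G(\sigma)$, which has weight at least $g(\sigma)-2$. So $\ell\ge g(\sigma)-2$. \hfill$\square$

\medskip
{\bf Proof of Theorem 1:} For $N\le13$ every interleaver satisfies (\ref{main}). Otherwise let $m\ge2$ be the largest integer with $m(2m+3)\le N$. Then
\begin{equation}
2N<(2m+2)(2m+5)<(2m+\tfrac72)^2\qquad\mbox{and}\qquad N<4(m+1)^2 .
\end{equation}
Lemma 3 with $n=m+1$, followed by Lemma 4(b), gives (\ref{main}).

If $N=m(2m+1)$ or $m(2m+2)$, then $\lfloor\sqrt{2N}\rfloor=2m$ and $N\le4m^2$. In this case use Lemma 3 with $n=m$, Lemma 4(a) and (\ref{cover}). The order of $d(\pi)$ follows from Lemma 1 and Lemma 2(c), since $\zeta(\pi)\le N$. \hfill$\square$

\section{Interleavers Near the Sphere Bound}

The interleavers of section III have excess of order $\sqrt N$. We now show that a smaller excess limits the distance.

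\medskip
{\bf Theorem 2:} There is a constant $C$, depending only on $f$ and $h$, such that every interleaver of length $N$, spread $s$ and excess $E=2N-s^2$ satisfies
\begin{equation}\label{upper}
d(\pi)\le C\log_2(E+2).
\end{equation}
If $0<E<s$, then also
\begin{equation}\label{uppergcd}
d(\pi)\le C\log_2(\gcd(s,N)+1).
\end{equation}

The reason is that a small excess forces many translation symmetries. The two families of threads used below are analogous to the warp and weft threads found by Blackburn and Etzion \cite{be} in extremal packings of axis-parallel rectangles.

\medskip
{\bf Lemma 5:} Let $\pi$ have spread $s$ and excess $E<s$.
\begin{itemize}
\item[(a)] If $E=0$, write $s=2m$. For one choice of sign, the points are invariant under translation by $(m,\pm m)$, and $\pi(x)\mp x$ is constant modulo $m$.
\item[(b)] If $E>0$, then $\zeta(\pi)\le\gcd(s,N)^2$.
\end{itemize}

{\bf Proof:} Let $P=\{(x,y)\in\Z^2:y\equiv\pi(x)\pmod N\}$, and put $u=x+y$ and $v=x-y$. Since $s\le N$, any two points of $P$ satisfy
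\begin{equation}
\max(|\Delta u|,|\Delta v|)=|\Delta x|+|\Delta y|\ge s .
\end{equation}
Replacing $\pi$ by $-\pi$ exchanges $u$ and $v$. So every statement below also holds with their roles exchanged.

Let $n_t$ be the number of $x\in\Z_N$ with $x-\pi(x)\equiv t$. This is the number of points of $P$ on the line $v=t$, counted modulo $(N,N)$. Consider the strip
\[
S_t=\{\p\in P:\ t\le v(\p)<t+s\}.
\]
Its points differ by at least $s$ in $u$. Translation by $(N,N)$ preserves it and adds $2N$ to $u$. Hence $n_t+\dots+n_{t+s-1}\le2N/s<s+1$. The average of this sum over $t$ is $s$. Therefore, for every $t$,
\begin{equation}\label{full}
n_t+\dots+n_{t+s-1}=s\qquad\mbox{and}\qquad n_{t+s}=n_t .
\end{equation}

List the points of $S_t$ in order of increasing $u$. Each gap is at least $s$, and any $s$ successive gaps add up to $2N=s^2+E$. Suppose $\q$ comes $j$ places after $\p$, where $j=j_1s+j_0$ with $j_1\in\Z$ and $0\le j_0<s$. Then
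\begin{equation}\label{index}
u(\q)-u(\p)\in I_j:=2Nj_1+sj_0+[0,E].
\end{equation}
The intervals $I_j$ are disjoint because $E<s$. So $j$ is determined by $u(\q)-u(\p)$ and does not depend on the strip.

If $S_t\cap S_{t+1}$ is empty for some $t$, then $n_{t+1}=\dots=n_{t+s-1}=0$. By (\ref{full}), $v$ is then constant modulo $s$ on $P$. Since $(N,0)$ preserves $P$, it follows that $s$ divides $N$. So $s$ divides $E$, which forces $E=0$.

(a) When $E=0$, all gaps in a strip equal $s$. If successive strips always meet, $u$ is therefore constant modulo $s$ on $P$. If they do not, $v$ is constant modulo $s$. By symmetry assume the latter. Each strip then lies on a single line, and its successive points differ by $(m,m)$. This proves (a).

(b) Now successive strips always meet. By (\ref{index}) their lists can be numbered so as to agree on the intersection. We obtain a function $k:P\to\Z$ whose restriction to every $S_t$ is a bijection increasing with $u$. In the same way, the strips $t\le u<t+s$ give a function $l:P\to\Z$ whose restriction to each of them is a bijection increasing with $v$.

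A level set of $k$, or thread, meets each $S_t$ exactly once. Its points therefore have $v$-coordinates that run once through a residue class modulo $s$. Let $\p$ and $\p'$ be successive points of the thread, with $v(\p)=t$ and $v(\p')=t+s$. Compare both with a point of $S_t\cap S_{t+1}$ using (\ref{index}). This gives $|u(\p')-u(\p)|\le E<s$.

So $\p$ and $\p'$ lie in a common strip of the second family. They are neighbors in it, since their $v$-coordinates differ by exactly $s$. Hence $l(\p')=l(\p)+1$. It follows that $(k,l)$ is a bijection from $P$ to $\Z^2$, and that $v-sl$ depends only on $k$. By symmetry $u-sk$ depends only on $l$. The point with labels $(k,l)$ therefore has the form
\begin{equation}\label{sumset}
\mathbf a(k)+\mathbf b(l)
\end{equation}
for two sequences of real vectors $\mathbf a$ and $\mathbf b$.

A translation preserving $P$ maps strips to strips and keeps the order within them. Since successive strips meet, it adds a constant to $(k,l)$. Let $(N,0)$ add $(k_1,l_1)$ and let $(0,N)$ add $(k_2,l_2)$. The translation $(N,N)$ adds $s$ to $k$, and $(N,-N)$ adds $s$ to $l$. Also, $P$ has $N$ points modulo $N\Z^2$. Thus
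\begin{equation}
k_1+k_2=s,\qquad l_1-l_2=s,\qquad |k_1l_2-k_2l_1|=N .
\end{equation}
So $\alpha=\gcd(k_1,k_2)$ and $\beta=\gcd(l_1,l_2)$ both divide $\gcd(s,N)$.

By (\ref{sumset}), $\mathbf a(k+k_i)-\mathbf a(k)$ is independent of $k$ for $i=1,2$. As $\alpha$ is an integer combination of $k_1$ and $k_2$, the same is true of $\mathbf a(k+\alpha)-\mathbf a(k)$. Hence adding $\alpha$ to $k$ is a translation preserving $P$. So is adding $\beta$ to $l$. There are at most $\alpha\beta$ orbits. \hfill$\square$

\medskip
{\bf Proof of Theorem 2:} If $0<E<s$, Lemma 5(b) and Lemma 2(c) give (\ref{uppergcd}). This implies (\ref{upper}), since $\gcd(s,N)$ divides $E$. If $E\ge s$, then $\zeta(\pi)\le N=(s^2+E)/2\le E^2$, and Lemma 2(c) again gives (\ref{upper}).

If $E=0$, use Lemma 5(a). Points whose positions agree modulo $m$ lie in one orbit. Modulo $m$, the map $X$ adds $\tau$ to the position and $Y$ adds $\pm\tau$. So $XY^{\mp1}$ and $Y^{\mp1}X$ preserve every orbit. They do not commute in the free group, and Lemma 2(b) gives $d(\pi)\le8C_0$. \hfill$\square$

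\medskip
{\bf Corollary:} Let $\omega(N)\to\infty$. For all $N$ outside a set of density zero, every interleaver with spread more than $\sqrt{2N}-1/2$ has $d(\pi)\le\omega(N)$.

{\bf Proof:} The hypothesis gives $s=\lfloor\sqrt{2N}\rfloor$ and $E\le s$. Only $O(\sqrt T)$ blocklengths $N\le T$ have $E=0$ or $E=s$. The others correspond to distinct pairs $(s,E)$ in $[1,\sqrt{2T}]^2$. For an integer $K\ge1$, at most $2T\sum_{j>K}j^{-2}\le2T/K$ of these pairs have a common divisor larger than $K$. For the remaining blocklengths, (\ref{uppergcd}) gives $d(\pi)\le C\log_2(K+1)$. The exceptional set thus has upper density at most $2/K$ for every $K$. \hfill$\square$

\medskip
Lemma 5 also shows that $\lfloor\sqrt{2N}\rfloor$, which is quoted in \cite{mbc} as the maximum spread, is not always attained. Suppose $E<s$ and $\gcd(s,N)=1$. Then $\zeta(\pi)=1$, so $\pi(x)=\lambda x+c$. By (\ref{full}) all $n_t$ equal 1, and likewise with $u$ in place of $v$. So $\lambda-1$, $\lambda$ and $\lambda+1$ are all units modulo $N$, and $N$ is prime to 6. This is P\'olya's condition for queens on a torus \cite{polya}. For example, no interleaver of length 1024 has spread 45.

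\section{Tightness of the Bound}

By (\ref{uppergcd}), an interleaver with small positive excess can have large distance only at special blocklengths. We show that such interleavers exist.

\medskip
{\bf Theorem 3:} For every $R\ge4$ there are infinitely many $N$ that admit an interleaver with
\begin{equation}
s(\pi)=\lfloor\sqrt{2N}\rfloor,\qquad E(\pi)\le R,\qquad g(\pi)\ge\tfrac1{60}\log_3(R/4).
\end{equation}
These interleavers have $d(\pi)=\Theta(\log R)$.

\medskip
A \emph{factorization} of $\Z_n$ is a pair of subsets $(A,B)$ such that every element is uniquely of the form $a+b$ with $a\in A$ and $b\in B$. The differences $b-a$ are then distinct as well, since $b-a=b'-a'$ implies $a'+b=a+b'$. So
\begin{equation}
\sigma_{A,B}(b+a)=b-a
\end{equation}
defines a permutation of $\Z_n$.

\medskip
{\bf Lemma 6:} Let $(A,B)$ be a factorization of $\Z_n$, and let $m$ be a positive multiple of $n(|A|+|B|)$. There is an interleaver of length $N=2m^2+2n$ with spread $2m=\lfloor\sqrt{2N}\rfloor$ that reduces to $\sigma_{A,B}$ modulo $n$. Its excess is $4n$.

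{\bf Proof:} Put $\alpha=|A|$, $\beta=|B|$ and $\mu=m/n$, so that $\alpha\beta=n$. List the integers congruent to elements of $A$ in increasing order as $(a_k)_{k\in\Z}$. List those congruent to elements of $B$ in decreasing order as $(b_l)_{l\in\Z}$. Let $P$ consist of the points
\begin{equation}\label{weave}
(x,y)=\big(m(k+l)+b_l+a_k,\ \ m(k-l)+b_l-a_k\big),\qquad k,l\in\Z .
\end{equation}
Here $x+y=2(mk+b_l)$ and $x-y=2(ml+a_k)$. In passing from $(k,l)$ to $(k',l')$, the first quantity grows by at least $2m$ if $k'>k$ and $l'\le l$. The second grows by at least $2m$ if $k'\ge k$ and $l'>l$. Up to exchanging the two pairs, this covers all cases. So distinct pairs give points at distance at least $2m$.

Adding $\alpha$ to $k$, or $\beta$ to $l$, translates the point (\ref{weave}). Hence $P$ is a union of $n$ cosets of $n\Lambda$, where $\Lambda$ is generated by
\[
(\mu\alpha+1,\ \mu\alpha-1)\qquad\mbox{and}\qquad(\mu\beta-1,\ -\mu\beta-1).
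\]
The index of $\Lambda$ in $\Z^2$ is $2\mu^2n+2=N/n$. So $n\Lambda$ contains $N\Z^2$ with index $N/n$, and $P$ has exactly $N$ points modulo $N\Z^2$.

A common divisor of $\mu\alpha+1$ and $\mu\beta-1$ is prime to $\mu$ and divides $\mu(\alpha+\beta)$. It equals 1, because $\alpha+\beta$ divides $\mu$. So the first coordinates of $n\Lambda$ fill $n\Z$. The first coordinates of $P$ meet every class modulo $n$, and therefore fill $\Z$. The same argument applies to the second coordinates.

Thus $P$ defines an interleaver of length $N$, which reduces to $\sigma_{A,B}$ by (\ref{weave}). Finally $2N=4m^2+4n<(2m+1)^2$, so its spread is exactly $2m$. \hfill$\square$

\medskip
It remains to find factorizations of large girth. We enlarge the two factors in turn, a classical way of building factorizations \cite{ss}. Each enlargement will triple the girth, as a generic cyclic lift is known to do \cite{kncs}. The difficulty is that all spokes with the same label $a$ must be lifted in the same way. We overcome it by using each step to move apart the spokes that will be tied together in the next.

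\medskip
{\bf Lemma 7:} For every $i\ge1$ there is a factorization $(A,B)$ of some $\Z_n$, with $3\le n\le3^{10\cdot3^i}$, such that $g(\sigma_{A,B})\ge3^i/2$.

{\bf Proof:} Let $\hat G(A,B)$ be $G(\sigma_{A,B})$ with each spoke subdivided once. The \emph{midpoint} $(a,b)$ is adjacent to position $b+a$ and value $b-a$. We maintain three properties, which imply the lemma.
\begin{itemize}
\item[(i)] $\hat G(A,B)$ has girth at least $3^i$.
\item[(ii)] Distinct midpoints with the same first label are at distance more than $3^{i+1}$.
\item[(iii)] $3^{i+1}<n\le3^{10\cdot3^i}$.
\end{itemize}
For $i=1$ take $A=\Z_{10}$ and $B=\{0\}$.

Suppose they hold for $i$. Put $L=3^{i+2}$ and choose a prime $r$ with $5n3^L<r\le10n3^L$. Represent the elements of $A$ by integers, and choose $\phi(a)\in\Z_r$ independently and uniformly for $a\in A$. In $\Z_{nr}$ put
\[
A'=\{a+n\phi(a):a\in A\},\qquad B'=\{b':\ b'\bmod n\in B\}.
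\]
This is a factorization, and $\hat G'=\hat G(A',B')$ covers $\hat G=\hat G(A,B)$.

Define the \emph{height} of position $x$, value $y$ and midpoint $(a,b)$ to be $x$, $y$ and $b$ respectively. A step along a rim changes the height by $\pm1$. A step along a half of the spoke $(a,b)$ changes it by $a$ when directed towards the first rim, and by $-a$ otherwise. For a walk $W$ in $\hat G$, let $\kappa_a(W)$ be the number of steps along half-spokes with first label $a$, counted with these signs. Along any lift of $W$ to $\hat G'$, the height changes by
\begin{equation}\label{height}
c(W)+n\sum_{a\in A}\kappa_a(W)\phi(a)\pmod{nr},
\end{equation}
where $c(W)$ does not depend on $\phi$.

If $W$ has length at most $L$ and some $\kappa_a(W)$ is nonzero, then (\ref{height}) vanishes with probability at most $1/r$. There are fewer than $5n3^L<r$ such walks. So we can fix $\phi$ with the following property.
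\begin{itemize}
\item[($*$)] If a walk of length at most $L$ in $\hat G'$ starts and ends at the same height, then its projection $W$ has $\kappa_a(W)=0$ for all $a$.
\end{itemize}

Suppose two midpoints of $\hat G'$ have the same second label and are joined by a path of length at most $L$. They have the same height, so ($*$) applies. Each midpoint inside the path contributes an even amount to $\kappa_a$, and each end contributes $\pm1$ for its own first label. So the two ends have the same first label, and they coincide. Thus distinct midpoints of $\hat G'$ with the same \emph{second} label are at distance more than $3^{i+2}$.

Next suppose $\hat G'$ has a cycle of length less than $3^{i+1}$. Its projection $W$ is a closed walk without backtracking, and all $\kappa_a(W)$ vanish by ($*$). By (ii), $W$ visits at most one midpoint with each first label. So its net flow through every spoke is zero. The net flow is then constant along each rim, and it is zero because $W$ is shorter than $n$. Hence every edge of $W$ is used at least twice.

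The edges of $W$ form a connected graph with minimum degree at least 2. This graph is not a single cycle, since a walk around a cycle without backtracking has nonzero flow. So it contains distinct cycles $\Gamma_1$ and $\Gamma_2$. Their symmetric difference also contains a cycle. Counting edges and using (i), the length of $W$ is at least
\begin{equation}
2|\Gamma_1\cup\Gamma_2|=|\Gamma_1|+|\Gamma_2|+|\Gamma_1\triangle\Gamma_2|\ge3^{i+1}.
\end{equation}
This contradiction shows that $\hat G'$ has girth at least $3^{i+1}$.

Negating the values identifies $\hat G(A',B')$ with $\hat G(B',A')$ and exchanges the two labels. So $(B',A')$ satisfies (i) and (ii) for $i+1$. Property (iii) follows from
\[
3^{i+2}<nr\le10n^23^L\le3^{3+29\cdot3^i}\le3^{10\cdot3^{i+1}} .
\]
This completes the induction. \hfill$\square$

\medskip
{\bf Proof of Theorem 3:} If $\log_3(R/4)<30$, the girth bound is trivial and we use Lemma 6 with $n=1$. Otherwise let $i\ge1$ be the largest integer with $10\cdot3^i\le\log_3(R/4)$. The factorization of Lemma 7 has $4n\le R$ and girth at least $3^i/2>\frac1{60}\log_3(R/4)$. Apply Lemma 6 for every admissible $m$, and use (\ref{cover}). The order of $d(\pi)$ follows from Lemma 1 and Theorem 2. \hfill$\square$

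\section{Random Interleavers With High Spread}

We now return to the ensemble of \cite{mbc}, the uniform distribution conditioned on the spread. Spread removes the light codewords of input weight two. Inputs of weight four were recognized in \cite{dd} as the next obstacle. We prove that they survive even when the spread is asymptotic to the sphere bound.

\medskip
{\bf Theorem 4:} Let $2\le s\le(1-1/\ln N)\sqrt{2N}$, and let $\pi$ be uniform on the set $\Omega$ of interleavers of length $N$ with spread at least $s$. For each fixed integer $k\ge1$,
\begin{equation}
P\big(d(\pi)>4C_0k\big)\le\frac1{4k^4}+o(1)
\end{equation}
as $N\to\infty$, uniformly in $s$.

{\bf Proof:} We first show that
\begin{equation}\label{many}
|\Omega|\ge N^{(1-o(1))N}.
\end{equation}
Take the interleaver of Theorem 1 and put $J=\lfloor\sqrt N/(4\ln N)\rfloor$. Choose $\lfloor N/J\rfloor$ disjoint intervals of $J$ positions, and as many intervals of $J$ values. Permute each interval arbitrarily. Distances fall by at most $4(J-1)$, so the result lies in $\Omega$.

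Regard the leftover positions and values as intervals of length one. Each point stays in its product of two intervals, and no such product holds two points. So different choices give different interleavers, and $|\Omega|\ge(J!)^{2\lfloor N/J\rfloor}$. This proves (\ref{many}).

Next divide $\Z_N$ into $n=\lfloor N^{0.6}\rfloor$ intervals, called \emph{blocks}, of length $\lfloor w\rfloor$ or $\lceil w\rceil$, where $w=N/n\sim N^{0.4}$. A \emph{box} is a product of two blocks. Call a point of $\pi$ \emph{loose} if its box is at distance at least $s$ from the box of every other point, and \emph{tight} otherwise. Every tight point has a tight neighbor at a distance in $[s,s+4w]$.

Suppose $\pi$ has at least $2t$ tight points. By two-coloring a spanning forest of this neighbor relation, we find $t$ points that each have a neighbor outside the chosen set. There are at most $2^N$ choices for their positions, and at most $N^{N-t}$ choices for the values at all other positions. Each of the $t$ remaining values then has $O(w\sqrt N)=O(N^{0.9})$ possibilities. So there are at most $e^{O(N)}N^{N-0.1t}$ such interleavers.

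By (\ref{many}) this is $o(|\Omega|)$ whenever $t/N$ is bounded away from zero. Hence there is a sequence $\delta_N\to0$ such that, with probability $1-o(1)$, at most $\delta_NN$ points are tight.

Condition on the tight points and on the boxes of the loose points, and assume this bound holds. Form a bipartite graph $H$ on the position blocks and the value blocks, with one edge for each loose point. This graph is simple. The interleaver is specified by giving, for each block, a bijection from its edges to its elements not used by tight points. Every choice of these bijections gives a different member of $\Omega$, with the same tight points and the same boxes. So the bijections are independent and uniform.

Delete each block in which more than $\sqrt{\delta_N}\,w$ elements are used by tight points. This leaves $(1-o(1))N$ edges. The largest singular value of the biadjacency matrix is then at least $(1-o(1))w$. So at least $(1-o(1))w^4$ closed walks of length four start at position blocks. Only $O(nw^2)=o(w^4)$ of them are degenerate. The number $Q$ of four-cycles therefore satisfies
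\begin{equation}
Q\ge(\tfrac14-o(1))w^4 .
\end{equation}

A \emph{corner} is a pair of edges at a remaining block. Call it \emph{close} if the two elements assigned to it differ by one of $\tau,2\tau,\dots,k\tau$. Put $\theta=2k/w$. Almost all elements of the block are available, so a corner is close with probability $(1+o(1))\theta$. Revealing the elements one at a time shows that two different corners at the same block are both close with probability at most $(1+o(1))\theta^2$.

Let $Z$ count the four-cycles all of whose corners are close. Its mean is
\[
\bar Z=(1+o(1))Q\theta^4\ge4k^4-o(1).
\]
Two distinct four-cycles share at most one corner, and a given four-cycle shares a corner with $O(w)$ others. Hence
\begin{equation}
\mathbb{E}[Z^2]\le\bar Z+O(Qw\theta^7)+(1+o(1))Q^2\theta^8=(1+o(1))(\bar Z+\bar Z^2).
\end{equation}
Chebyshev's inequality gives $P(Z=0)\le1/(4k^4)+o(1)$.

If $Z>0$, some point is fixed by a word $X^{j_1}Y^{j_2}X^{j_3}Y^{j_4}$ with $1\le|j_i|\le k$. Lemma 2(a) then gives $d(\pi)\le4C_0k$. \hfill$\square$

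\section{Conclusion}

For tail-biting turbo codes with a fixed recursive encoder, the optimal order $\log N$ of the minimum distance can be reached at every blocklength with spread within $7/2$ of the sphere bound. Closer to the bound, the distance is limited by the logarithm of the excess $2N-s^2$, and this limit is reached up to a constant factor at suitable blocklengths. Spread alone does not produce distance: up to $s=(1-1/\ln N)\sqrt{2N}$, a random interleaver of spread at least $s$ has distance bounded in probability.

Three questions remain open. For almost all blocklengths, the largest spread compatible with logarithmic distance lies between $\sqrt{2N}-7/2$ and $\sqrt{2N}-1/2$, and we have not located it within this window. We do not know whether the factor $1/2$ in the girth bound (\ref{main}) can be raised to the value 1 that Lemma 3 gives without a spread constraint. Finally, Theorem 4 does not cover spreads above $(1-1/\ln N)\sqrt{2N}$.

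\end{document}
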